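\documentclass[reqno,11pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{enumitem}
\calclayout
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[]{A short proof of consistency for copula estimation from nonsynchronous data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Different assets trade at different times, and the sample correlation of their paired returns is biased towards zero. Chakrabarti and Sen corrected it by a factor computed from the arrival times. We give an elementary proof that the corrected estimator is consistent, for any centred square integrable L\'evy process observed along two independent renewal processes with finite means. The proof conditions on the arrival times and needs no limit for the correction factor. The standard normal limit asserted in the same theorem is false: for independent Brownian motions and unit rate Poisson arrivals the limiting variance is $25/18$. We prove the correctly normalised limit theorem under additional moment conditions. We also obtain uniform convergence of the plug-in estimator of an elliptical copula.
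\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The risk of a portfolio depends on how its assets move together. A copula describes this dependence separately from the marginal distributions, and within an elliptical family it is determined by one correlation parameter. Intraday records offer many observations from which to estimate that parameter, but they are \emph{nonsynchronous}: two stocks seldom trade at the same instant. Returns that are paired for the analysis therefore cover intervals which overlap only in part. This shrinks the measured correlation, and is one cause of the effect observed by \citet{epps}.

A number of remedies are available. \citet{hy} summed the products of all returns whose intervals meet, and proved consistency for diffusions. \citet{bibinger} derived a limit theorem for that estimator and showed how its variance depends on the sampling scheme. \citet{ogihara} studied quasi-likelihood estimation for nonsynchronously observed L\'evy processes. Closer to our subject, \citet{munnix} divided each product of returns by its fractional overlap, and \citet{chang} applied a single overlap factor to the previous tick correlation.

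\citet{cs}, henceforth CS, pair the prices at the refresh times of \citet{bhls} and multiply the sample correlation by an overlap factor. (We refer throughout to their arXiv version.) Their main result, Theorem 1, asserts that the product is consistent and that a Fisher type transform of it has a standard normal limit. Their argument computes a population correlation over four configurations of the intervals. It then takes the convergence of the factor for granted, and applies the limit law of the correlation coefficient of an independent Gaussian sample. Paired returns, however, are in general neither independent nor Gaussian. The factor also fluctuates on the scale $n^{-1/2}$, so it cannot be replaced by its limit in a central limit theorem.

In this paper we prove consistency by a more direct route. The factor simply divides each sample moment by the length of time over which it accumulates. Once the arrival times are fixed, one truncation and one variance bound show that each of the three ratios converges. No configurations, stationarity, limit of the factor or central limit theorem are needed. Conditioning on the times is a standard device, used for example by \citet{hy}, and the truncation is the Ces\`aro uniform integrability argument of \citet{chandra}. What we add is the reduction to these devices, together with a short lemma on the pairing of arbitrary renewal processes.

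The second assertion of the theorem of CS cannot be proved, because it is false as stated. We give a counterexample and prove a corrected version. Section \ref{sec:elliptical} states these results and treats the plug-in copula estimator. Section \ref{sec:conclusion} concludes, and Appendix \ref{sec:proofs} contains the proofs.

\section{Estimation of correlation and elliptical copula}\label{sec:elliptical}

Let $X_t$ and $Y_t$ be the log-prices of two stocks, with $X_0=Y_0=0$. We write $\T$ for the collection of all their arrival times.

\subsection{Pairing of the observations}
Let $\tau_0$ be the first time by which both stocks have traded, and $\tau_i$ the first time by which both have traded again after $\tau_{i-1}$. Let $s_i$ and $t_i$ be their last arrival times up to and including $\tau_i$. Algorithm $A_0$ of CS returns the pairs $(X_{s_i},Y_{t_i})$; in their notation $s_i=t(k_i^1)$ and $t_i=t(k_i^2)$. Our description also allows simultaneous trades. For $i\ge1$ we have
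\begin{equation}\label{eq:order}
\tau_{i-1}<\min(s_i,t_i)\le\max(s_i,t_i)=\tau_i .
\end{equation}
The paired returns, the lengths of their intervals and the length of their overlap are
\begin{gather*}
\xi_i=X_{s_i}-X_{s_{i-1}},\qquad \eta_i=Y_{t_i}-Y_{t_{i-1}},\\
a_i=s_i-s_{i-1},\qquad b_i=t_i-t_{i-1},\qquad I_i=\min(s_i,t_i)-\tau_{i-1}.
\end{gather*}
A bar denotes an average over $1\le i\le n$. Put $m_1=\bar a$, $m_2=\bar b$ and $m(I)=\bar I$.

\subsection{Consistency of the corrected correlation coefficient}
We work under the assumptions of CS, with their standing conventions written out.

$\mathcal A_1$: $(X_t,Y_t)$ is a L\'evy process, that is, it has stationary independent increments. It is independent of $\T$, has mean zero, and has covariance matrix $t\Sigma$, where $\Sigma=\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$.

$\mathcal A_2$: The arrival times form two independent renewal processes, possibly delayed. Their generic interarrival times $U$ and $V$ are positive and have finite means.

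$\mathcal A_3$: The prices are paired as above.

The unit variances are only a choice of scale. The finite means are implicit in CS, whose theorem involves expected interval lengths.

Let $\hat\rho$ be the sample correlation coefficient of $(\xi_i,\eta_i)_{i\le n}$. The estimator of CS is
\begin{equation}\label{eq:ratio}
\hat\theta=\hat\rho\,\frac{\sqrt{m_1m_2}}{m(I)}
=\frac{(\overline{\xi\eta}-\bar\xi\,\bar\eta)/m(I)}
{\sqrt{(\overline{\xi^2}-\bar\xi^{\,2})/m_1}\;\sqrt{(\overline{\eta^2}-\bar\eta^{\,2})/m_2}} .
\end{equation}
The second form explains why it works. Increments over disjoint intervals are independent and centred, so
\begin{equation}\label{eq:means}
E(\overline{\xi\eta}\mid\T)=\theta\,m(I),\qquad
E(\overline{\xi^2}\mid\T)=m_1,\qquad
E(\overline{\eta^2}\mid\T)=m_2 .
\end{equation}
It remains to see that the averages stay close to these means. For this we need only that long intervals contribute little and that the overlaps are not negligible.

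\begin{lem}\label{lem:times}
Under $\mathcal A_2$ and $\mathcal A_3$ the following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item If $p\ge1$ and $EU^p+EV^p<\infty$, then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n
\big(a_i^p\ind\{a_i>K\}+b_i^p\ind\{b_i>K\}\big)=0 .
\]
\item $\liminf_{n}m(I)>0$.
\end{enumerate}
In particular, since $m(I)\le\min(m_1,m_2)$, all three averages are bounded away from $0$ and $\infty$.
\end{lem}

\begin{thm}\label{th:cons}
Under $\mathcal A_1$--$\mathcal A_3$, $\hat\theta\pto\theta$ as $n\to\infty$.
\end{thm}

The proofs are in Appendices \ref{pf:times} and \ref{pf:cons}. The convergence is proved conditionally on almost every realisation of $\T$. It therefore also holds when $n$ is the random number of pairs completed in a growing observation window.

\subsection{Limiting distribution and $\gamma$}
CS further assert that, under $\mathcal A_1$--$\mathcal A_3$,
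\begin{equation}\label{eq:claim}
\sqrt n\,\big(f(\hat\theta)-f(\theta)\big)\dto N(0,1),
\end{equation}
where
\[
f(x)=\frac12\log\frac{\gamma+x}{\gamma-x},\qquad
\gamma=\frac{\sqrt{Ea_i\,Eb_i}}{EI_i}\ge1 .
\]
This fails in the most basic model.

\begin{prop}\label{prop:counter}
Let $X$ and $Y$ be independent standard Brownian motions, observed along independent Poisson processes of rate one. Then $\gamma=3/2$ for every $i\ge2$, and
\[
\sqrt n\,\big(f(\hat\theta)-f(\theta)\big)\dto N(0,25/18).
\]
\end{prop}

In this model a nominal $95\%$ interval based on \eqref{eq:claim} has limiting coverage of about $90\%$. The right normalisation comes from linearising \eqref{eq:ratio}. Define
\[
Z_n=\frac{\overline{\xi\eta}}{m(I)}-\frac\theta2\bigg(\frac{\overline{\xi^2}}{m_1}+\frac{\overline{\eta^2}}{m_2}\bigg),
\qquad v_n=n\Var(Z_n\mid\T).
\]

\begin{thm}\label{th:clt}
Suppose that $\mathcal A_1$--$\mathcal A_3$ hold, that $|\theta|<1$, and that $EX_1^4$, $EY_1^4$, $EU^2$ and $EV^2$ are finite. Then almost surely $v_n$ is bounded and $v_n\ge(1-|\theta|)^2/2$. Moreover, for any constant $\gamma\ge1$,
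\[
\frac{\sqrt n\,(\hat\theta-\theta)}{\sqrt{v_n}}\dto N(0,1)
\qquad\text{and}\qquad
\frac{\sqrt n\,\big(f(\hat\theta)-f(\theta)\big)}{f'(\theta)\sqrt{v_n}}\dto N(0,1).
\]
The limit \eqref{eq:claim} holds if and only if $f'(\theta)^2v_n\pto1$.
\end{thm}

The extra moment conditions give the paired returns fourth moments, as in the classical limit theorem for a sample correlation. They play no part in Theorem \ref{th:cons}. See Appendices \ref{pf:clt} and \ref{pf:counter} for the proofs.

\subsection{Plug-in estimator of the elliptical copula}
Fix a spherically symmetric vector $(N_1,N_2)$ with continuous margins. The corresponding elliptical copula $C(\cdot,\cdot\,;\theta)$ is the copula of $(N_1,\theta N_1+\sqrt{1-\theta^2}N_2)$. Like CS, we identify the true copula parameter with the correlation $\theta$, as is the case for jointly elliptical returns. In this subsection $\hat\theta$ is truncated to $[-1,1]$.

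Let $\hat F_1$ and $\tilde F_2$ be the empirical distribution functions of the $\xi_i$ and of the $\eta_i$. Under $\mathcal A_2$ the paired returns need not be identically distributed. Their marginal laws are thus described by
\[
F_{1,n}(r)=\frac1n\sum_{i=1}^nP(\xi_i\le r\mid\T),\qquad
F_{2,n}(r)=\frac1n\sum_{i=1}^nP(\eta_i\le r\mid\T).
\]

\begin{thm}\label{th:cop}
Under $\mathcal A_1$--$\mathcal A_3$, $C(\cdot,\cdot\,;\hat\theta)\to C(\cdot,\cdot\,;\theta)$ uniformly on $[0,1]^2$ in probability, and
\[
\sup_{r_1,r_2}\big|C(\hat F_1(r_1),\tilde F_2(r_2);\hat\theta)-C(F_{1,n}(r_1),F_{2,n}(r_2);\theta)\big|\pto0 .
\]
If $(a_i,b_i)_{i\ge2}$ is stationary and ergodic, as it is for Poisson arrivals, then $F_{1,n}$ and $F_{2,n}$ may be replaced by the distribution functions $F_1$ and $F_2$ of $\xi_2$ and $\eta_2$.
\end{thm}

This is the counterpart of Theorem 2 of CS, and is proved in Appendix \ref{pf:cop}. Their statement has a further assumption $\mathcal A_4$, meant to identify the law of $\eta_i$ with that of the increment of $Y$ over $(s_{i-1},s_i]$. It asks that these two returns differ by at most $2\delta$ with probability $O(\delta n^{-\psi})$, for a bounded $\delta$ and some $\psi>0$. In their proof $\delta$ is the largest such difference, so the event is certain and the assumption cannot hold. We use neither the assumption nor the identification.

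\section{Conclusion and further directions}\label{sec:conclusion}

The corrected correlation is consistent with only two moments of the prices and one moment of the interarrival times. Uniform convergence of the plug-in copula follows with little more work. The limiting variance, on the other hand, is not in general the one given by the Fisher transform, so confidence intervals should be based on an estimate of $v_n$. It would be useful to study such intervals in finite samples, and to allow for microstructure noise.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:times}}\label{pf:times}
\begin{proof}
(a) Put $d_i=\tau_i-\tau_{i-1}$. At $\tau_i$ some stock makes its first trade after $\tau_{i-1}$, so $d_i$ is at most an interarrival time ending at $\tau_i$. The strong law, applied to each stock's interarrival times completed by $\tau_n$, gives for every integer $K$
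\[
\sum_{i=1}^n d_i^p\ind\{d_i>K\}\le\big(\varepsilon_p(K)+o(1)\big)\tau_n,\qquad
\varepsilon_p(K)=\frac{E[U^p;U>K]}{EU}+\frac{E[V^p;V>K]}{EV}.
\]
Here $\varepsilon_p(K)\to0$ as $K\to\infty$. Taking $p=1$ and $\varepsilon_1(K)<1/2$, we get $\tau_n-\tau_0\le Kn+\tau_n/2$ for large $n$. Hence $\tau_n=O(n)$. Part (a) follows, since $a_i,b_i\le2\max(d_{i-1},d_i)$ for $i\ge2$ by \eqref{eq:order}.

(b) Take the first trade of each stock at or after $\tau_{i-1}$. Let $U,U'$ and $V,V'$ be the two interarrival times that follow these trades. We claim that
\begin{equation}\label{eq:W}
I_i+I_{i+1}\ge W_i:=\min(U,U',V,V',|U-V|).
\end{equation}
By symmetry, let the two trades occur at $\tau_{i-1}$ and $\tau_{i-1}+R$ respectively, with $R\ge0$. Every overlap lasts at least until the next trade of either stock. So $I_i\ge W_i$ if $R=0$ or $R\ge W_i$. Otherwise $0<R<W_i\le U$, and $\tau_i=\tau_{i-1}+U$. If $V\le U$, then $R+V<U$, so the second stock trades again before $\tau_i$ and $I_i\ge V$. If $V>U$, the next trades come $U'$ and $R+V-U$ after $\tau_i$, so $I_{i+1}\ge W_i$. This proves \eqref{eq:W}.

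Which two trades are chosen is decided by each stock's arrivals up to its chosen trade. Hence $U,U',V,V'$ are independent, have the interarrival laws, and are independent of the arrivals up to $\tau_{i-1}$. Also $W_i$ is known at time $\tau_{i+2}$, since both stocks trade in every interval $(\tau_{j-1},\tau_j]$. Thus $W_1,W_4,W_7,\dots$ are independent and identically distributed, and \eqref{eq:W} gives $\liminf m(I)\ge EW_1/3$. This is positive unless $U$ and $V$ equal the same constant. In that case the arrivals are periodic after $\tau_0$, and $I_i=I_1>0$ for all $i$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}\label{pf:cons}
\begin{proof}
Fix arrival times satisfying Lemma \ref{lem:times}; all expectations are now conditional on them. By \eqref{eq:order}, the pairs with index at most $i$ use increments before $\tau_i$, and those with index at least $i+2$ use increments after $\tau_i$. So the sequence $(\xi_i,\eta_i)$ is $1$-dependent. Put
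\[
u_n(M)=\frac1n\sum_{i=1}^nE\big[(\xi_i^2-M)^++(\eta_i^2-M)^+\big].
\]
By Jensen's inequality, $E(X_t^2-M)^+$ is nondecreasing in $t$. It is also at most $t$. Therefore
\[
E(\xi_i^2-M)^+\le E(X_K^2-M)^++a_i\ind\{a_i>K\},
\]
and likewise for $\eta_i$. Letting $n$, then $M$, then $K$ tend to infinity, Lemma \ref{lem:times}(a) yields
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\limsup_{n\to\infty}u_n(M)=0 .
\end{equation}

Let $\Pi_i$ be any one of $\xi_i\eta_i$, $\xi_i^2$, $\eta_i^2$, so that $|\Pi_i|\le\max(\xi_i^2,\eta_i^2)$. Clip $\Pi_i$ to $[-M,M]$. This changes $\bar\Pi$ by at most $u_n(M)$ in $L^1$. By $1$-dependence, the clipped average has variance at most $3M^2/n$. Hence
\[
E|\bar\Pi-E\bar\Pi|\le M\sqrt{3/n}+2u_n(M),
\]
and the left side tends to $0$ by \eqref{eq:ui}. Also $E\bar\xi^{\,2}=m_1/n\to0$ and $E\bar\eta^{\,2}=m_2/n\to0$. Since $m_1,m_2,m(I)$ are bounded away from $0$, \eqref{eq:means} shows that the three ratios in \eqref{eq:ratio} tend in probability to $\theta$, $1$ and $1$. So $\hat\theta\pto\theta$ given $\T$, and dominated convergence removes the conditioning.
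\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}\label{pf:clt}
We use the following form of the central limit theorem \citep[Theorem 1.1]{janson}. Let $(\zeta_{ni})$ be a centred, square integrable, $1$-dependent triangular array whose row sums have variances $\sigma_n^2>0$. If
\[
\sigma_n^{-2}\sum_iE\big[\zeta_{ni}^2;|\zeta_{ni}|>\varepsilon\sigma_n\big]\to0\quad\text{for every }\varepsilon>0,
\]
then $\sigma_n^{-1}\sum_i\zeta_{ni}\dto N(0,1)$. It goes back to \citet{orey} under the extra condition $\sum_iE\zeta_{ni}^2=O(\sigma_n^2)$, which also holds below.

\begin{proof}
Fix the arrival times as before. Define $u_n^*(M)$ like $u_n(M)$, with fourth powers in place of squares. Cumulants are proportional to $t$, so $EX_t^4=3t^2+(EX_1^4-3)t=O(t^2)$ for $t\ge1$, and likewise for $Y$. The proof of \eqref{eq:ui}, now with $p=2$, shows that $u_n^*$ also satisfies \eqref{eq:ui}. In particular $u_n^*(0)$ is bounded.

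By $1$-dependence, the three averages in \eqref{eq:means} then have variance $O(1/n)$. So $v_n$ is bounded, and expanding $x/\sqrt{yz}$ at $(\theta,1,1)$ in \eqref{eq:ratio} gives
\[
\hat\theta-\theta=Z_n+O_P(1/n),\qquad EZ_n=0 .
\]
Write $nZ_n=\sum_iq_i$, where
\[
q_i=(\xi_i,\eta_i)\,Q\,(\xi_i,\eta_i)^{\top},\qquad
Q=\frac12\begin{pmatrix}-\theta/m_1&1/m(I)\\ 1/m(I)&-\theta/m_2\end{pmatrix}.
\]

To bound $v_n$ below, cut the time axis at all $s_i$ and $t_i$ and at the midpoints of the overlaps. Then $nZ_n$ is a quadratic form in the independent centred increments of $(X,Y)$ over the pieces. Let $D_i$ and $D_i'$ be the increments over the two halves of the $i$th overlap. The only term involving both is $2D_i^{\top}QD_i'$. Every other term omits one of them and is therefore uncorrelated with it. As the least eigenvalue of $\Sigma$ is $1-|\theta|$,
\[
nv_n\ge\sum_{i=1}^nI_i^2\tr(Q\Sigma Q\Sigma)
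\ge(1-|\theta|)^2\tr(Q^2)\,n\,m(I)^2\ge\tfrac n2(1-|\theta|)^2 .
\]

Now put $\zeta_{ni}=q_i-Eq_i$ and $\sigma_n^2=nv_n$. We have $q_i^2\le c\max(\xi_i^4,\eta_i^4)$ with $c$ independent of $i$ and $n$. Since $\zeta_{ni}^2\le2q_i^2+2Eq_i^2$, Jensen's inequality gives
\[
E[\zeta_{ni}^2;\zeta_{ni}^2>8M]\le2E(\zeta_{ni}^2-4M)^+\le8E(q_i^2-M)^+ .
\]
The Lindeberg sum is thus at most $(8c/v_n)\,u_n^*\big(\varepsilon^2nv_n/(8c)\big)$, which tends to $0$. Hence $\sqrt{n/v_n}\,Z_n\dto N(0,1)$. This and the delta method give both limits conditionally on $\T$, and so unconditionally.

Finally, the conditional limit and dominated convergence show that, for every real $x$,
\[
E\exp\big\{\mathrm i x\sqrt n\,(f(\hat\theta)-f(\theta))\big\}-E\exp\big\{-x^2f'(\theta)^2v_n/2\big\}\to0,
\]
where the expectations are now unconditional. By the continuity theorem for Laplace transforms, the second term tends to $e^{-x^2/2}$ for all $x$ exactly when $f'(\theta)^2v_n\pto1$.
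\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{pf:counter}
\begin{proof}
The merged arrivals form a Poisson process of rate $2$, in which each trade belongs to either stock by an independent fair coin. After a refresh time, one stock trades a geometric number of times with mean $2$. The next trade is by the other stock and is the next refresh time.

Let $G_i=\tau_i-\min(s_i,t_i)$, and let $e_i=\ind\{s_i=\tau_i\}$. It follows that the variables $I_i,G_i,e_i$, $i\ge1$, are all independent. Here $I_i$ is exponential with mean $1$, $G_i$ is exponential with mean $1/2$, and $e_i$ is Bernoulli$(1/2)$. For $i\ge2$,
\[
a_i=I_i+e_iG_i+(1-e_{i-1})G_{i-1},\qquad
b_i=I_i+(1-e_i)G_i+e_{i-1}G_{i-1}.
\]
Thus $Ea_i=Eb_i=\gamma=3/2$, and
\[
E(a_ib_i)=EI_i^2+EI_i\,E(G_i+G_{i-1})+2\big(\tfrac14\big)^2=2+1+\tfrac18=\tfrac{25}8 .
\]
Since $X$ and $Y$ are independent, $\theta=0$, and given $\T$ the products $\xi_i\eta_i$ are uncorrelated with variances $a_ib_i$. So $v_n=\overline{ab}/m(I)^2$. This tends to $25/8$ by the strong law, applied to odd and even $i$ separately. As $f'(0)=2/3$, Theorem \ref{th:clt} gives the limiting variance $\frac49\cdot\frac{25}8=\frac{25}{18}$.
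\end{proof}

\subsection{Proof of Theorem \ref{th:cop}}\label{pf:cop}
\begin{proof}
Write $\|\cdot\|$ for the supremum norm. Every copula satisfies $|C(u,v)-C(u',v')|\le|u-u'|+|v-v'|$ \citep[Theorem 2.2.4]{nelsen}. So the supremum in the theorem is at most
\[
\|C(\cdot,\cdot\,;\hat\theta)-C(\cdot,\cdot\,;\theta)\|+\|\hat F_1-F_{1,n}\|+\|\tilde F_2-F_{2,n}\| .
\]
The vector $(N_1,\theta N_1+\sqrt{1-\theta^2}N_2)$ is continuous in $\theta$, and its margins are continuous and do not depend on $\theta$. Its copula is therefore continuous in $\theta$ pointwise, and uniformly by the Lipschitz bound. Theorem \ref{th:cons} now handles the first term.

For the others we use the Glivenko--Cantelli argument. Let $F$ and $H$ be distribution functions, and let $z_1,\dots,z_{k-1}$ be the $j/k$ quantiles of $F$. By monotonicity,
\begin{equation}\label{eq:grid}
\|H-F\|\le\frac1k+\sum_{j=1}^{k-1}\big(|H(z_j)-F(z_j)|+|H(z_j-)-F(z_j-)|\big).
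\end{equation}
Given $\T$, the $\xi_i$ are independent, because their intervals are disjoint. So $\hat F_1(z)$ and $\hat F_1(z-)$ have conditional means $F_{1,n}(z)$ and $F_{1,n}(z-)$, and conditional variances at most $1/(4n)$. Then \eqref{eq:grid} gives $E\|\hat F_1-F_{1,n}\|\le1/k+k/\sqrt n$ for every $k$, so this expectation tends to $0$. The same holds for $\tilde F_2$.

If $(a_i,b_i)_{i\ge2}$ is stationary and ergodic, the ergodic theorem gives $F_{l,n}(z)\to F_l(z)$ and $F_{l,n}(z-)\to F_l(z-)$ almost surely, for each $z$ and $l=1,2$. By \eqref{eq:grid}, $\|F_{l,n}-F_l\|\to0$. Poisson processes start afresh at each refresh time, so for them the vectors $(s_i-\tau_{i-1},t_i-\tau_{i-1})$ are independent and identically distributed. For $i\ge2$, $(a_i,b_i)$ is a fixed function of two consecutive such vectors, so it forms a stationary ergodic sequence.
\end{proof}

\end{document}
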